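# High-Dimensional Random Projection Steers the Nonlinear Signal Backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

HiDRA steers a language model by lifting activations with a nonlinear random projection, adding a difference of class means, and mapping back. The lifted difference is known to contain second-order information that a linear difference misses. We ask in which direction HiDRA applies this information, and prove that it applies it in reverse. With LeakyReLU, for every projection matrix and strength, the update is exactly a constant shift plus a gradient *descent* step on a smoothed version of its own target score. Making the target class more dispersed lowers the entropy of the steered class. For Gaussian projections, the expected steering field is, up to scale, the gradient of the linear signal *minus* the residual signal. We also compute the steered variance at proportional width. Changing the nonlinearity does not remove the problem: for generic projections in dimension at least two, exactly reversed two-cluster problems exist if and only if the lift is overcomplete and non-affine. Exchanging LeakyReLU and its inverse in the update restores the sign at no extra cost.

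## 1 Introduction

Activation steering controls a language model by editing its hidden states at inference time. The standard edit adds the difference-in-means (DiM) vector between a target class and a source class [1, 2]. A translation cannot change the shape of a distribution, so recent methods pass to nonlinear feature spaces [3–6].

HiDRA, due to Pham et al. [3], is a particularly simple method of this kind. It computes a DiM vector $v$ from the features $\sigma(Ax)$, where $A$ is a tall Gaussian matrix, and steers by

$$T_\alpha(x)=A^\dagger\sigma^{-1}\big(\sigma(Ax)+\alpha v\big).\tag{1}$$

The accompanying theory shows that $v$ can detect a variance gap between the classes. It does not examine what the map (1) then does to that gap. *When HiDRA detects a second-order difference, does it move the source toward the target?*

A small example suggests the answer. Take $A=(1,-1)^\top$, LeakyReLU with slope $1/2$, a source uniform on $\{\pm1\}$ and a target uniform on $\{\pm3\}$. The means agree, and the lift detects the difference: $v=(1/2,1/2)$. Yet $T_1(\pm1)=\pm3/4$. The target is wider than the source, and steering makes the source narrower. We show that this is the general behavior.

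**Contributions.**

1. We determine the direction of the HiDRA update for every projection matrix and every strength (Theorems 3.1 and 3.3). To first order, HiDRA closes no more of its own feature gap than ordinary activation addition with the same average displacement (Corollary 3.2).
2. For Gaussian projections, we show that the expected map does not depend on the width and subtracts the residual signal (Theorem 3.5). Iterating it on isotropic classes leads to collapse or divergence (Proposition 3.6). We compute the steered variance in the high-dimensional superposition model (Theorem 3.7).
3. We give a correction with the same cost (Proposition 4.1), and characterize the lifts that admit reversed two-cluster problems (Theorem 5.1).

**Organization.** Section 2 gives the background. Section 3 establishes the reversal and Section 4 corrects it. Section 5 examines the nonlinearity, the width and the size of the effect. Sections 6 and 7 cover related work and limitations. Proofs are in the Appendix.

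**Notation.** The source $P$ and target $Q$ are laws on $\mathbb R^d$ with finite second moments; empirical laws are allowed. The matrix $A\in\mathbb R^{m\times d}$ has rank $d$ and nonzero rows $a_j^\top$. We write $W=A^\top A$, $A^\dagger=W^{-1}A^\top$, $\Pi=AA^\dagger$ and $\|x\|_A=\|Ax\|$. The law of $T(x)$ for $x\sim P$ is $T_\#P$, and $h$ is differential entropy. We write $P\preceq Q$ if $\mathbb E_P\psi\le\mathbb E_Q\psi$ for all convex $\psi$, as happens when $Q$ is obtained from $P$ by adding independent centered noise. The strength $\alpha$ is positive, and derivatives at $\alpha=0$ are one-sided.

## 2 Background

### 2.1 Steering with a Lifted Difference-in-Means

A *nonlinearity* is an increasing bijection $\sigma:\mathbb R\to\mathbb R$ with a continuous positive derivative outside a finite set $K$. It acts coordinatewise. A point $x$ is *regular* if no $a_j^\top x$ lies in $K$, and then $D_x=\operatorname{diag}\sigma'(Ax)$. The default choice is LeakyReLU,

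$$\sigma_s(t)=c_+t+c_-|t|,\qquad c_\pm=\tfrac{1\pm s}{2},\qquad 0<s<1.$$

LeakyReLU and the two skip-softplus maps are the nonlinearities that gave coherent generations in [3]. All three are convex and bi-Lipschitz.

With $\phi(x)=\sigma(Ax)$, define the steering vector, the *score*, and the *feature gap* of a law $R$ by

$$v=\mathbb E_Q\phi-\mathbb E_P\phi,\qquad f(x)=\langle v,\phi(x)\rangle,\qquad \Gamma(R)=\|\mathbb E_Q\phi-\mathbb E_R\phi\|^2.$$

Here $\Gamma$ is a squared maximum mean discrepancy (MMD), and $f$ is the witness function for $P$ and $Q$ [7]. A larger score means a more target-like activation.

### 2.2 Superposition and the Residual Signal

Let $a\sim\mathcal N(0,I_d)$, $r=\mathbb E_Qx-\mathbb E_Px$ and $g(a)=\mathbb E_Q|a^\top x|-\mathbb E_P|a^\top x|$. For the kernel $k(x,y)=\mathbb E_a[\sigma_s(a^\top x)\sigma_s(a^\top y)]$, the lifted DiM splits into two orthogonal parts [3, Lemma 3.4]:

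$$v_{\rm lin}(x)=c_+^2\,r^\top x,\qquad v_{\rm res}(x)=c_-^2\,\mathbb E_a\big[|a^\top x|\,g(a)\big].$$

In the Gaussian superposition model of [3], an activation is a combination of fixed unit vectors with independent Gaussian coefficients, plus nondegenerate isotropic Gaussian noise. The means and variances of the coefficients depend on the class. Both classes are therefore Gaussian, and their aggregate variance gap is $\Delta_\sigma=\operatorname{tr}\Sigma_Q-\operatorname{tr}\Sigma_P$. The main theorem of [3] bounds the norm of $v_{\rm res}$ from below in terms of $\Delta_\sigma$ and $\|r\|$.

## 3 The Direction of Steering in a Lifted Feature Space

We first treat an arbitrary fixed matrix (Sections 3.1 and 3.2), and then a Gaussian one (Sections 3.3 and 3.4). Throughout, we use the scalar form of (1):

$$T_\alpha(x)=W^{-1}\sum_{j=1}^m a_j\,F_{\alpha v_j}(a_j^\top x),\qquad F_\delta(t)=\sigma^{-1}(\sigma(t)+\delta).\tag{2}$$

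### 3.1 An Exact Form of the Update

Raising the score calls for weighting neuron $j$ by its slope $\sigma'$. Decoding through $\sigma^{-1}$ weights it by $1/\sigma'$. For LeakyReLU, $1/\sigma'=(1+s-\sigma')/s$, so the part that varies with the input changes sign. This persists at finite strength.

**Theorem 3.1 (Shift plus descent).** *Let $\sigma=\sigma_s$. For every $A$, $v$, $\alpha$ and $x$,*

$$T_\alpha(x)=x+\frac{(1+s)\alpha}{s}A^\dagger v-\frac{\alpha}{s}\,W^{-1}\nabla f_\alpha(x),\tag{3}$$

*where $f_\alpha$ is the continuously differentiable function*

$$f_\alpha(x)=\int_0^1\big\langle v,\ \sigma\big(Ax-\sigma^{-1}(-u\alpha v)\big)\big\rangle\,du.$$

*Moreover, $|f_\alpha-f|\le\alpha\|v\|^2/(2s)$, and $\nabla f_\alpha(x)=\nabla f(x)$ whenever $|a_j^\top x|>\alpha|v_j|/s$ for all $j$.*

Only the last term of (3) distinguishes HiDRA from activation addition. Replacing that term by its average can only help at first order.

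**Corollary 3.2 (Comparison with a constant shift).** *Let $\sigma=\sigma_s$, and let $P$-almost every point be regular. Put $V(x)=\partial_\alpha T_\alpha(x)|_{\alpha=0}$ and $\bar V=\mathbb E_PV$. Then*

$$\Gamma(T_{\alpha\#}P)-\Gamma\big((\mathrm{id}+\alpha\bar V)_\#P\big)=2s\alpha\,\mathbb E_P\|V-\bar V\|_A^2+o(\alpha).$$

Unless $V$ is already constant on the source, the constant shift leaves a strictly smaller feature gap at small strength. This holds for all classes, including those with different means. Both proofs are in Appendix A.2.

### 3.2 Order Reversal at Every Strength

We next vary the target while keeping $P$, $A$ and $\alpha$ fixed. A method that transfers second-order structure should give a more dispersed output when the target is more dispersed. HiDRA does the opposite (proof in Appendix A.3).

**Theorem 3.3 (Order reversal).** *Let $\sigma$ be convex and bi-Lipschitz.*

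1. *Let $P$ have a density and finite entropy. Let $T^{(1)},T^{(2)}$ be the HiDRA maps for targets $Q_1\preceq Q_2$. Then*
$$h(T^{(2)}_\#P)\le h(T^{(1)}_\#P).$$
*The inequality is strict if the density is positive, $\sigma$ is not affine, and the two steering vectors differ.*
2. *If $P\preceq Q$, then $\|T_\alpha x-T_\alpha y\|_A\le\|x-y\|_A$ for all $x,y$.*
3. *If $Q\preceq P$, then $\|T_\alpha x-T_\alpha y\|_A\ge\|x-y\|_A$ for all $x,y$, and the Wasserstein distance for $\|\cdot\|_A$ satisfies*
$$\mathcal W_2^2(T_{\alpha\#}P,Q)\ \ge\ \mathcal W_2^2(P,Q)+\mathbb E_P\|T_\alpha x-x\|_A^2.$$

**Corollary 3.4.** *In the Gaussian superposition model, let $\sigma$ be convex, bi-Lipschitz and not affine. Whatever the class means, the entropy of the steered source is strictly decreasing in every feature variance of the target.*

### 3.3 Random Projections: Linear Minus Residual

For LeakyReLU and $a\sim\mathcal N(0,I_d)$, define

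$$v(a)=c_+a^\top r+c_-g(a),\qquad \bar T_\alpha(x)=\mathbb E_a\big[a\,F_{\alpha v(a)}(a^\top x)\big].$$

Since $v_j=v(a_j)$, the law of large numbers shows that $\bar T_\alpha(x)$ is the almost sure limit of (2) as $m\to\infty$. It is also the exact mean at finite width (proof in Appendix A.4).

**Theorem 3.5 (The residual signal is subtracted).** *Let $\sigma=\sigma_s$, let $A$ have i.i.d. standard Gaussian entries, and let $m\ge d+2$. Then $\mathbb E_AT_\alpha(x)=\bar T_\alpha(x)$ for all $\alpha$ and $x$. For $x\ne0$,*

$$\partial_\alpha\bar T_\alpha(x)\big|_{\alpha=0}=\frac1s\,\nabla\big(v_{\rm lin}-v_{\rm res}\big)(x).\tag{4}$$

*If $P(\{0\})=0$, then*

$$\frac{d}{d\alpha}\mathrm{MMD}_k^2(\bar T_{\alpha\#}P,Q)\Big|_{\alpha=0}=\frac2s\,\mathbb E_P\Big[\|\nabla v_{\rm res}\|^2-\|\nabla v_{\rm lin}\|^2\Big].\tag{5}$$

*This is strictly positive if the class means agree, $v_{\rm res}\ne0$, and $P$ has a positive density.*

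The last case is the one that motivates lifting: linear DiM sees nothing, while the lift sees a difference. A negative strength is no general remedy, since it also reverses $v_{\rm lin}$.

Sequential steering re-estimates the steering vector after each intervention [3, 8]. We isolate this feedback by omitting the network layers between interventions. Write $\rho(R)=\mathbb E_R\|x\|$.

**Proposition 3.6 (Collapse or divergence).** *Let $P_0$ and $Q$ be orthogonally invariant, with $P_0(\{0\})=0$. Fix any $\alpha$ and let $P_{n+1}=\bar T_{\alpha\#}P_n$, where the map is computed from $P_n$ and $Q$. If $\rho(P_0)<\rho(Q)$, then $\rho(P_n)\downarrow0$. If $\rho(P_0)>\rho(Q)$, then $\rho(P_n)\uparrow\infty$.*

The proof is in Appendix A.5.

### 3.4 The Superposition Model at Proportional Width

In practice a single matrix is drawn, and $m$ is a small multiple of $d$. The fluctuation of $T_\alpha$ around $\bar T_\alpha$ then adds variance of its own. The next theorem accounts for it exactly.

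Let $P=\mathcal N(\mu_P,\Sigma_P)$ and $Q=\mathcal N(\mu_Q,\Sigma_Q)$, and let $d\to\infty$. We keep the Gram matrix of $(\mu_P,\mu_Q)$ and the traces $\operatorname{tr}\Sigma_c=\tau_c^2>0$ fixed. We assume $\|\Sigma_c\|_{\rm op}\to0$ for $c\in\{P,Q\}$, so that no single direction carries a fixed share of the variance. Let $G=(G_P,G_Q)$ be centered Gaussian with that Gram matrix as covariance, let $Z\sim\mathcal N(0,1)$ be independent of it, and put

$$\delta(G)=\mathbb E_Z\big[\sigma(G_Q+\tau_QZ)-\sigma(G_P+\tau_PZ)\big],\qquad Y=F_{\alpha\delta(G)}(G_P+\tau_PZ).$$

**Theorem 3.7 (Steered variance).** *Let $\sigma$ be convex, bi-Lipschitz and not affine. Let $A$ be standard Gaussian with $d/m\to\gamma\in[0,1)$, and set $\theta=\gamma/(1-\gamma)$. For every $\alpha$, in probability over $A$,*

$$\operatorname{tr}\operatorname{Cov}(T_{\alpha\#}P)\ \longrightarrow\ \mathcal V=(1-\theta)\,(\mathbb E[ZY])^2+\theta\,\mathbb E\operatorname{Var}(Y\mid G).\tag{6}$$

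*If $\gamma\le1/2$, then $\mathcal V$ is strictly decreasing in $\tau_Q$. The constant $1/2$ cannot be increased in this statement.*

The proof is in Appendix A.6. When $\mu_P=\mu_Q$ and $\tau_Q=\tau_P$, formula (6) gives $\mathcal V=\tau_P^2$. Hence, for equal means, $m\ge2d$ and $\Delta_\sigma\ne0$,

$$|\tau_Q^2-\mathcal V|>|\Delta_\sigma|.$$

At every strength, HiDRA enlarges the variance gap that its steering vector detects.

## 4 Correcting the Sign by Swapping the Nonlinearities

The reversal comes from how $v$ is applied. We therefore keep $v=\mathbb E_Q\sigma(Ax)-\mathbb E_P\sigma(Ax)$ and exchange $\sigma$ with $\sigma^{-1}$ in the update:

$$S_\alpha(x)=A^\dagger\sigma\big(\sigma^{-1}(Ax)+\alpha v\big).\tag{7}$$

This uses the same stored quantities and the same operations as (1).

**Proposition 4.1 (Forward steering).** *Let $\sigma=\sigma_s$.*

1. *For every $A$ and $\alpha$, we have $S_\alpha=\mathrm{id}+\alpha W^{-1}\nabla\tilde f_\alpha$, where*
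$$\tilde f_\alpha(x)=\int_0^1\big\langle v,\sigma\big(Ax-\sigma(-u\alpha v)\big)\big\rangle\,du.$$
2. *If $P$-almost every point is regular, then*
$$\tfrac{d}{d\alpha}\Gamma(S_{\alpha\#}P)\big|_{\alpha=0}=-2\,\mathbb E_P\|\Pi D_xv\|^2.$$
*This is negative whenever $v\ne0$, $P$ has a positive density, and no two rows of $A$ are parallel.*
3. *For $S_\alpha$, the entropy inequality of Theorem 3.3 is reversed, and the entropy in Corollary 3.4 is strictly increasing.*
4. *In Proposition 3.6, replace $\bar T_\alpha$ by $\mathbb E_AS_\alpha$, with $A$ Gaussian, $m\ge d+2$ and $\alpha\le2$. Then $\rho(P_n)\to\rho(Q)$ monotonically and $\mathrm{MMD}_k(P_n,Q)\to0$.*

The proof is in Appendix A.7. To first order, (7) is a preconditioned form of the witness ascent used in MMD flows [9] and in Kernelized Activation Steering [4]. The new point is that HiDRA's own operations perform this ascent once they are reordered.

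## 5 Further Analysis

### 5.1 Can Another Nonlinearity Help?

We now drop convexity. Let the source be uniform on two distinct regular points $x_1,x_2$, and the target uniform on $x_i+\varepsilon\xi_i$. For fixed $\alpha$, a first-order expansion of (1) gives

$$T_\alpha(x_i)=x_i+\alpha\varepsilon(L\xi)_i+o(\varepsilon),\qquad L=\frac12\begin{pmatrix}I&A^\dagger\Lambda A\\ A^\dagger\Lambda^{-1}A&I\end{pmatrix},\qquad \Lambda=D_{x_1}^{-1}D_{x_2}.$$

The matrix $L$ turns the requested displacement into the delivered one. For linear DiM it has $d$ eigenvalues equal to $1$ and $d$ equal to $0$. One would hope that a lift makes some of the zero eigenvalues positive.

**Theorem 5.1 (No nonlinearity adds a forward mode).** *For every nonlinearity and every $A$, the matrix $L$ is diagonalizable with eigenvalues*

$$1+\lambda_1,\ \dots,\ 1+\lambda_d,\qquad-\lambda_1,\ \dots,\ -\lambda_d,\qquad\text{where all }\lambda_i\ge0.$$

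*Exactly $\operatorname{rank}[A,\Lambda A]-d$ of the $\lambda_i$ are positive. Suppose also that $d\ge2$ and every $d$ rows of $A$ are independent. Then $L$ has a negative eigenvalue for some regular pair if and only if $m>d$ and $\sigma$ is not affine.*

The proof is in Appendix A.8. Along an eigenvector with eigenvalue $-\lambda<0$, the errors $\varepsilon\xi_i$ become $(1+\alpha\lambda)\varepsilon\xi_i+o(\varepsilon)$. The points move directly away from their targets, so the conclusion does not depend on a choice of norm or kernel. The theorem covers all five nonlinearities tested in [3], and learned matrices as well as random ones.

### 5.2 What Do the Extra Dimensions Do?

Let $\sigma$ be bi-Lipschitz and let $P$-almost every point be regular. After steering, the lifted DiM vector is $v-\alpha Mv+o(\alpha)$, where $M=\mathbb E_P[D_x\Pi D_x^{-1}]$; see (8) below. Negative eigenvalues of $M$ correspond to feature gaps that steering enlarges.

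**Proposition 5.2 (Response in the added dimensions).** *Write $\sigma'_j=\sigma'(a_j^\top x)$. Then*

$$\operatorname{tr}\big((I-\Pi)M\big)=-\frac12\sum_{i,j}\Pi_{ij}^2\ \mathbb E_P\frac{(\sigma_i'-\sigma_j')^2}{\sigma_i'\sigma_j'}\le0.$$

*Suppose further that $\sigma=\sigma_s$, that $P$ has a positive even density, and that no two rows of $A$ are parallel. Then $M$ is symmetric, with $d$ eigenvalues at least $1$ and $m-d$ negative eigenvalues.*

The proof is in Appendix A.9. In the second setting, each feature beyond the first $d$ adds exactly one unstable direction.

### 5.3 How Large Is the Effect?

By (4), the expected update multiplies the ordinary DiM vector $r$ by $(1+s)^2/(4s)$. For centered classes and LeakyReLU, expanding (6) gives

$$\sqrt{\mathcal V}=\tau_P-\alpha\,\frac{(1-s)^2}{2\pi s}\,(\tau_Q-\tau_P)+O(\alpha^2)$$

(see Appendix A.6). The table evaluates both coefficients. Exact interpolation toward the target would give $1$ in both rows.

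| Slope $s$ | 0.01 | 0.1 | 0.5 | 0.7 |
|---|---|---|---|---|
| Gain on the mean gap | 25.50 | 3.03 | 1.13 | 1.03 |
| Gain on the spread gap | −15.60 | −1.29 | −0.08 | −0.02 |

At the slopes $0.5$ and $0.7$ used in the main generation experiments of [3], the reversed gain is small. At the small slopes where [3] reports degenerate outputs, the mean is strongly over-steered and the spread strongly reversed. We have not tested whether these effects cause the degeneration.

## 6 Related Work

Among methods for **steering in feature spaces**, the closest work is HiDRA itself [3], whose theory concerns the information in the lifted DiM vector. Our results concern the steering map and are compatible with the presence of that information. Kernelized Activation Steering [4] ascends the MMD witness directly and proves a one-step ascent guarantee for smooth kernels. Both methods start from a lifted DiM vector, but (4) shows that they use its residual part with opposite signs. Curveball steering [5] decodes through an approximate kernel PCA pre-image, and Kim [6] intervenes through a learned invertible map. We know of no earlier result on the direction in which (1) moves a distribution.

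**Distribution-matching methods** such as MiMiC [10] and Linear-AcT [8] control second moments through affine maps. **Reversed steering** of individual inputs under a constant shift has been observed empirically [11] and explained geometrically by Wang et al. [12]. There the cause is that one vector cannot serve all inputs. The reversal proved here concerns the whole class and is caused by the input-dependent term.

Least squares with a random design is generally biased under misspecification [13]. The exact mean in Theorem 3.5 relies on rotation invariance and on the homogeneity of LeakyReLU. The matrix inequality behind Theorem 5.1 is the classical inequality for the inverse of a compression [14].

## 7 Concluding Remarks

HiDRA's lift detects second-order class differences, and its decoder applies them with the wrong sign. For convex bi-Lipschitz nonlinearities this holds at every width and strength. In dimension at least two, every generic overcomplete non-affine lift has reversed modes. For LeakyReLU, swapping the nonlinearity with its inverse corrects the sign.

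Our results concern activation distributions, and we ran no language-model experiments. They do not dispute the benchmark gains in [3], but they argue against explaining those gains by a transfer of the target's second-order structure. Corollary 3.2 and Equation (5) are first-order statements, and Proposition 3.6 ignores the intervening layers. A direct empirical test would compare (1), (7) and the constant shift $\alpha\bar V$ at matched displacement.

## Appendix A. Omitted Proofs

### A.1 Preliminaries

We use three standard facts about an $n\times p$ standard Gaussian matrix $B$ with $n\ge p$ [15, 16].

- **(G1)** If $n\ge p+2$, then $\mathbb E\operatorname{tr}(B^\top B)^{-1}=p/(n-p-1)$.
- **(G2)** For an independent $\zeta\sim\mathcal N(0,I_n)$, the variable $\|B^\dagger\zeta\|^2$ is distributed as a ratio $\chi^2_p/\chi^2_{n-p+1}$ of independent variables. This is Hotelling's law.
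- **(G3)** With probability at least $1-2e^{-t^2/2}$, all singular values of $B$ are within $\sqrt p+t$ of $\sqrt n$.

Let $\tilde F_\delta(t)=\sigma(\sigma^{-1}(t)+\delta)$ be the scalar map associated with (7).

**Lemma A.1.** *Let $\sigma$ be convex and bi-Lipschitz.*

1. *$F_\delta(t)$ is jointly Lipschitz in $(t,\delta)$, $F_0=\mathrm{id}$, and $F'_\delta$ lies between two positive constants.*
2. *If $\delta_1<\delta_2$, then $F'_{\delta_2}\le F'_{\delta_1}$ almost everywhere. If $\sigma$ is not affine, the inequality is strict on a set of positive measure.*
3. *The same statements hold for $\tilde F$, with the inequality reversed.*
4. *If $\sigma$ is not affine, then $\mathbb E\sigma(t+\tau Z)$ is strictly increasing in $\tau>0$.*

*Proof.* Part 1 holds because $\sigma$ and $\sigma^{-1}$ are increasing and Lipschitz. We have $F'_\delta(t)=\sigma'(t)\,(\sigma^{-1})'(\sigma(t)+\delta)$, and $(\sigma^{-1})'$ is nonincreasing. Equality almost everywhere would make this monotone function periodic, hence constant. This proves part 2. Part 3 follows by exchanging $\sigma$ and $\sigma^{-1}$. For part 4, the derivative $\mathbb E[Z\sigma'(t+\tau Z)]$ is positive because $\sigma'$ is nondecreasing and nonconstant. ∎

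We also need the first variation of the feature gap. Let $\sigma$ be Lipschitz and let $P$-almost every point be regular. Suppose $U_\alpha(x)=x+\alpha U(x)+o(\alpha)$ for $P$-almost every $x$, with $\|U_\alpha(x)-x\|\le C\alpha$. Since $\nabla f=A^\top D_xv$, dominated convergence gives

$$\mathbb E_Q\phi-\mathbb E_P\,\phi\circ U_\alpha=v-\alpha\,\mathbb E_P[D_xAU]+o(\alpha),\qquad \frac{d}{d\alpha}\Gamma(U_{\alpha\#}P)\Big|_0=-2\,\mathbb E_P[\nabla f^\top U].\tag{8}$$

For HiDRA, the field is $U=V=A^\dagger D_x^{-1}v$.

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

For $y\ne0$, we have $(\sigma^{-1})'(y)=(1+s-\sigma'(y))/s$. The numbers $\sigma(t)+u\delta$ and $t-\sigma^{-1}(-u\delta)$ have the same sign, and $\sigma'$ depends only on the sign. Therefore

$$F_\delta(t)-t=\delta\int_0^1(\sigma^{-1})'(\sigma(t)+u\delta)\,du=\frac{1+s}{s}\,\delta-\frac\delta s\int_0^1\sigma'\big(t-\sigma^{-1}(-u\delta)\big)\,du.$$

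For $\delta\ne0$, the last integral is continuous in $t$ and is the derivative of $\int_0^1\sigma(t-\sigma^{-1}(-u\delta))\,du$. Coordinates with $v_j=0$ do not contribute to $f_\alpha$. Substitution into (2) gives (3). The remaining two claims follow because $\sigma$ is $1$-Lipschitz and $|\sigma^{-1}(-u\alpha v_j)|\le u\alpha|v_j|/s$.

At regular points, (3) gives $\nabla f=(1+s)A^\top v-sWV$. By (8), the derivatives of the two gaps in Corollary 3.2 differ by

$$-2\,\mathbb E_P[\nabla f^\top(V-\bar V)]=2s\,\mathbb E_P[V^\top W(V-\bar V)]=2s\,\mathbb E_P\|V-\bar V\|_A^2.\qquad∎$$

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

Write $T=T_\alpha$. By (2),

$$A(Tx-Ty)=\Pi N A(x-y),\tag{9}$$

where $N$ is diagonal and $N_{jj}$ is a difference quotient of $F_{\alpha v_j}$. We set $N_{jj}=1$ if $a_j^\top x=a_j^\top y$. By Lemma A.1, $T$ is Lipschitz and strongly monotone for the inner product given by $W$. It is therefore a bi-Lipschitz bijection.

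**Part 1.** The change of variables formula gives

$$h(T_\#P)=h(P)-\log\det W+\mathbb E_P\log\det\sum_jF'_{\alpha v_j}(a_j^\top x)\,a_ja_j^\top .$$

Each function $x\mapsto\sigma(a_j^\top x)$ is convex, so $Q_1\preceq Q_2$ implies $v^{(1)}\le v^{(2)}$ coordinatewise. By Lemma A.1, the positive definite matrix in the last term decreases in the semidefinite order, and so does its determinant. Under the extra hypotheses, some coefficient decreases strictly on a set of positive $P$-measure. The determinant then decreases strictly on that set.

**Part 2.** Here $v\ge0$, so $0<N_{jj}\le1$. The claim follows from (9).

**Part 3.** Here $v\le0$, so $N_{jj}\ge1$. By (9), $(Tx-Ty)^\top W(x-y)\ge\|x-y\|_A^2$, and Cauchy–Schwarz gives the first claim.

The function $\psi(x)=\sum_j\int_0^{a_j^\top x}(F_{\alpha v_j}(t)-t)\,dt$ is convex and Lipschitz, and $\nabla\psi(x)=W(Tx-x)$. Hence, for all $x,y$,

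$$\begin{aligned}\|y-Tx\|_A^2&=\|y-x\|_A^2-2\nabla\psi(x)^\top(y-x)+\|Tx-x\|_A^2\\&\ge\|y-x\|_A^2+2\big(\psi(x)-\psi(y)\big)+\|Tx-x\|_A^2.\end{aligned}$$

Integrate against any coupling of $P$ and $Q$, and use $\mathbb E_P\psi\ge\mathbb E_Q\psi$. Since $T$ is bijective, every coupling of $T_\#P$ and $Q$ arises in this way.

**The corollary.** Raising a target feature variance adds independent centered Gaussian noise along a unit vector $w$. This raises the target in the convex order. Some row has $a_j^\top w\ne0$, and the corresponding $v_j$ increases strictly by Lemma A.1(4). The strict form of part 1 applies. ∎

### A.4 Proof of Theorem 3.5

Let $y:\mathbb R^d\to\mathbb R$ be continuous and positively homogeneous of degree one, and consider

$$\beta(y)=\sum_jW^{-1}a_j\,y(a_j).$$

Since $\sum_j\|W^{-1}a_j\|^2=\operatorname{tr}W^{-1}$, each summand is integrable by (G1) and Cauchy–Schwarz.

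Applying an orthogonal matrix $O$ to all rows preserves their joint law and sends $(a_j,W^{-1}a_j)$ to $(Oa_j,OW^{-1}a_j)$. Thus $\mathbb E[W^{-1}a_j\mid a_j]=\eta(\|a_j\|)\,a_j$ for some scalar function $\eta$. The direction $\omega=a/\|a\|$ is independent of $\|a\|$, so homogeneity gives

$$\mathbb E\beta(y)=m\,\mathbb E\big[\eta(\|a\|)\|a\|^2\big]\,\mathbb E[\omega\,y(\omega)]=C\,\mathbb E[a\,y(a)],$$

where $C$ does not depend on $y$. For $y(a)=a^\top x$, both $\beta(y)$ and $\mathbb E[a\,y(a)]$ equal $x$. Hence $C=1$. The function $y(a)=F_{\alpha v(a)}(a^\top x)$ is positively homogeneous because $v$, $\sigma_s$ and $\sigma_s^{-1}$ are. This proves $\mathbb E_AT_\alpha=\bar T_\alpha$.

Next, $\sigma'=c_++c_-\operatorname{sign}$ and $s/\sigma'=c_+-c_-\operatorname{sign}$. The function $g$ is even. Discarding the terms that are odd in $a$, we get for $x\ne0$

$$\mathbb E_a\big[a\,v(a)\,(c_+\pm c_-\operatorname{sign}a^\top x)\big]=c_+^2r\pm c_-^2\,\mathbb E_a\big[a\,g(a)\operatorname{sign}a^\top x\big]=\nabla(v_{\rm lin}\pm v_{\rm res})(x).\tag{10}$$

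By dominated convergence, $\partial_\alpha\bar T_\alpha(x)|_0=\mathbb E_a[a\,v(a)/\sigma'(a^\top x)]$. The minus sign in (10) now gives (4).

We have $\mathrm{MMD}_k^2(P,Q)=\mathbb E_av(a)^2$. Differentiate as in (8), with a constant multiple of $\|a\|^2$ as dominating function, and use the plus sign in (10). The derivative is

$$-\frac2s\,\mathbb E_P\big[\nabla(v_{\rm lin}+v_{\rm res})^\top\nabla(v_{\rm lin}-v_{\rm res})\big],$$

which is (5). Finally, $v_{\rm res}$ is Lipschitz and vanishes at $0$. If it is not identically zero, its gradient is nonzero on a set of positive measure. ∎

### A.5 Proof of Proposition 3.6

Let $\omega$ be uniform on the sphere and put $\kappa=\mathbb E|\omega_1|\le d^{-1/2}$. For orthogonally invariant classes with $e=\rho(Q)-\rho(P)$, we have $v(a)=c_-\kappa\|a\|e$. Write $Z$ for the first coordinate of $a$. By symmetry, $\bar T_\alpha(x)=R_e(\|x\|)\,x/\|x\|$, where

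$$R_e(t)=\mathbb E\big[Z\,F_{\alpha v(a)}(tZ)\big]=\int_0^t\mathbb E\big[Z^2F'_{\alpha v(a)}(uZ)\big]\,du.$$

By Lemma A.1, $R_e(t)$ is continuous and strictly increasing in $t$, and nonincreasing in $e$. Also $R_0(t)=t$. In particular, every $P_n$ is orthogonally invariant with no atom at $0$.

For $\delta\ne0$, we have $F'_\delta\ne1$ on the open interval between $0$ and $\sigma^{-1}(-\delta)$. When $e\neq0$ and $\delta=\alpha v(a)$, the point $uZ$ lies in this interval with positive probability for all small $u>0$. So, for $t>0$, we have $R_e(t)<t$ if $e>0$ and $R_e(t)>t$ if $e<0$. As there is no positive fixed point, the iterates of $R_e$ tend to $0$ in the first case and to $\infty$ in the second.

Let $e_n=\rho(Q)-\rho(P_n)$. If $e_0>0$, induction shows that all radii decrease and $e_n\ge e_0$. A point of initial radius $t$ then has radius at most $R_{e_0}^{\circ n}(t)\to0$, and dominated convergence applies. If $e_0<0$, all radii increase and are at least $R_{e_0}^{\circ n}(t)\to\infty$, and monotone convergence applies. ∎

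### A.6 Proof of Theorem 3.7

Put $b=\mathbb E[ZY]$ and $q(G,Z)=Y-\mathbb E[Y\mid G]-bZ$. Then

$$\mathbb E[Gq]=0,\qquad\mathbb E[Zq]=0,\qquad\mathbb Eq^2=\mathbb E\operatorname{Var}(Y\mid G)-b^2.$$

Thus $\mathcal V=b^2+\theta\,\mathbb Eq^2$.

**Step 1: reduction to three directions.** Write $x=\mu_P+\xi$, with $\xi\sim\mathcal N(0,\Sigma_P)$ independent of $A$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\mu_P$ and $\mu_Q$. Let $u=\xi^\perp/\|\xi^\perp\|$, which is almost surely defined for large $d$. We have

$$\mathbb E\|\xi-\xi^\perp\|^2\le2\|\Sigma_P\|_{\rm op},\qquad\operatorname{Var}\|\xi\|^2\le2\tau_P^2\|\Sigma_P\|_{\rm op},\qquad\operatorname{Var}(a_j^\top\Sigma_ca_j)\le2\tau_c^2\|\Sigma_c\|_{\rm op}.$$

Hence $\xi-\tau_Pu\to0$ and $(a_j^\top\Sigma_ca_j)^{1/2}\to\tau_c$ in mean square.

Set $G_j=(a_j^\top\mu_P,a_j^\top\mu_Q)$ and $Z_j=a_j^\top u$. Given $\xi$, the pairs $(G_j,Z_j)$ are i.i.d. copies of $(G,Z)$. Since $\sigma$ is Lipschitz, $v_j-\delta(G_j)\to0$ in mean square.

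Let $y_j=F_{\alpha v_j}(a_j^\top x)$. Because $F$ is jointly Lipschitz, both $y_j-Y(G_j,Z_j)$ and $\mathbb E_\xi y_j-\mathbb E_ZY(G_j,Z)$ tend to $0$ in mean square. With $\mathbf q=(q(G_j,Z_j))_{j\le m}$, we obtain

$$T_\alpha(x)-\mathbb E_PT_\alpha=bu+A^\dagger\mathbf q+A^\dagger\mathbf e,\qquad\mathbb E\|\mathbf e\|^2=o(m).\tag{11}$$

By (G3), for a suitable constant $C$, the event $\Omega=\{\|A\|_{\rm op}\le C\sqrt m,\ \|A^\dagger\|_{\rm op}\le C/\sqrt m\}$ has probability tending to one. So $A^\dagger\mathbf e\to0$ in probability.

**Step 2: the regression noise.** Condition on $\xi$. Choose an orthonormal basis whose first $p\le3$ vectors are a basis of $\operatorname{span}(\mu_P,\mu_Q)$ followed by $u$. Split $A=[H,B]$ accordingly. Then $\mathbf q$ is a function of $H$, and $B$ is independent of $H$. Let $\Pi_H^\perp=I-HH^\dagger$. The two blocks of $A^\dagger\mathbf q$ are

$$\beta_B=(\Pi_H^\perp B)^\dagger\,\Pi_H^\perp\mathbf q,\qquad\beta_H=H^\dagger\mathbf q-H^\dagger B\beta_B.$$

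All limits in this step are in probability. The law of large numbers gives $H^\top H/m\to I$, $H^\dagger\mathbf q\to0$ and $\|\Pi_H^\perp\mathbf q\|^2/m\to\mathbb Eq^2$.

Given $H$, rotation invariance shows that $\beta_B$ has the law of $\|\Pi_H^\perp\mathbf q\|\,\tilde B^\dagger\zeta/\|\zeta\|$. Here $\tilde B$ is an $(m-p)\times(d-p)$ standard Gaussian matrix and $\zeta$ is an independent standard Gaussian vector. By (G2), $\|\beta_B\|^2\to\theta\,\mathbb Eq^2$.

Given $H$, the matrix $H^\dagger B$ is independent of $\Pi_H^\perp B$. The conditional second moment of $H^\dagger B\beta_B$ is therefore $\|\beta_B\|^2\operatorname{tr}(H^\top H)^{-1}\to0$. Thus $\beta_H\to0$.

**Step 3: averaging over the source.** The vector $u$ lies in the first block. By (11), $\|T_\alpha(x)-\mathbb E_PT_\alpha\|^2\to\mathcal V$ in probability, jointly in $(A,\xi)$. On $\Omega$, the map $T_\alpha$ has a bounded Lipschitz constant, so this variable is at most $C'(\|\xi\|+\tau_P)^2$. That bound is uniformly integrable. The convergence therefore holds in $L^1$ on $\Omega$, and integrating over $\xi$ proves (6).

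**Step 4: monotonicity.** Let $Z'$ be an independent copy of $Z$. Gaussian integration by parts and the two-copy formula for the variance give

$$b=\tau_P\,\mathbb EF'_{\alpha\delta(G)}(G_P+\tau_PZ)>0,\qquad \operatorname{Var}(Y\mid G)=\frac12\,\mathbb E_{Z,Z'}\Big(\int_{G_P+\tau_PZ'}^{G_P+\tau_PZ}F'_{\alpha\delta(G)}(t)\,dt\Big)^2.$$

By Lemma A.1, $\delta(G)$ is strictly increasing in $\tau_Q$, and both quantities are strictly decreasing in $\tau_Q$. If $\gamma\le1/2$, then $\theta\in[0,1]$, so $\mathcal V$ is strictly decreasing.

**Step 5: sharpness.** Take LeakyReLU, zero means and $\tau_P=1$. Then $\delta=(1-s)(\tau_Q-1)/\sqrt{2\pi}$ is deterministic. For $\tau_Q>1$, put $z=\alpha\delta/s$. Then

$$Y=\begin{cases}Z+z,&Z<-z,\\ \sigma_s(Z)+sz,&Z\ge-z,\end{cases}\qquad \partial_zY=s+(1-s)\mathbf 1_{Z<-z}.$$

It follows that

$$\partial_z\mathcal V=2(1-s)\,\mathbb E\Big[\mathbf 1_{Z<-z}\big((1-\theta)bZ+\theta(Y-\mathbb EY)\big)\Big].$$

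As $z\to\infty$, we have $b\to(1+s)/2$, $\mathbb EY=sz+O(1)$ and $\mathbb E[Z\mid Z<-z]=-z+o(1)$. The conditional mean of the inner expression given $Z<-z$ is therefore

$$\tfrac z2\big[\theta(1-s)-(1+s)+o(1)\big].$$

This is eventually positive if $\gamma>(1+s)/2$. For every $\gamma>1/2$, monotonicity thus fails for small enough $s$. ∎

**The expansion in Section 5.3.** For zero means, $\delta=(1-s)(\tau_Q-\tau_P)/\sqrt{2\pi}$. If $\delta>0$, then $F'_{\alpha\delta}=s$ on $(-\alpha\delta/s,0)$. If $\delta<0$, then $F'_{\alpha\delta}=1/s$ on $(0,-\alpha\delta)$. Elsewhere it equals $1$. In both cases Step 4 gives

$$b=\tau_P-\frac{(1-s)\alpha\delta}{s\sqrt{2\pi}}+O(\alpha^2).$$

Since $|Y-\tau_PZ|\le\alpha|\delta|/s$, we also have $\mathbb Eq^2=O(\alpha^2)$, and the expansion follows.

### A.7 Proof of Proposition 4.1

**Part 1.** The numbers $\sigma^{-1}(t)+u\delta$ and $t-\sigma(-u\delta)$ have the same sign. Hence $\tilde F_\delta(t)-t=\delta\int_0^1\sigma'(t-\sigma(-u\delta))\,du$, and we conclude as in Appendix A.2.

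**Part 2.** The first-order field is $A^\dagger D_xv$, so (8) gives the formula. If no two rows are parallel, the piecewise constant function $A^\top D_xv$ jumps by $(1-s)v_ja_j$ across the hyperplane $a_j^\perp$. It cannot vanish almost everywhere unless $v=0$.

**Part 3.** Repeat the entropy argument of Appendix A.3 with $\tilde F$. The steering vectors are unchanged, and Lemma A.1(3) reverses the comparison of Jacobians.

**Part 4.** The argument of Appendix A.4 gives $\mathbb E_AS_\alpha(x)=\mathbb E_a[a\tilde F_{\alpha v(a)}(a^\top x)]$. As in Appendix A.5, this map is radial. Its profile $\tilde R_e$ is now nondecreasing in $e$, with iterates tending to $\infty$ for $e>0$ and to $0$ for $e<0$. Since $|\tilde F_\delta(t)-t|\le|\delta|$ and $\alpha\le2$,

$$|\tilde R_e(t)-t|\le\alpha c_-\kappa\,\mathbb E\big[|Z|\,\|a\|\big]\,|e|=\alpha c_-d\kappa^2|e|\le|e|.$$

So $e_n$ moves monotonically toward $0$ without crossing it, and has a limit $e_\infty$.

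If $e_\infty>0$, the radii dominate the iterates of $\tilde R_{e_\infty}$. Then $\rho(P_n)\to\infty$, contradicting $e_n>0$. If $e_\infty<0$, the same comparison gives $\rho(P_n)\to0$, so $e_\infty=\rho(Q)\ge0$, again a contradiction. Thus $e_n\to0$, and $\mathrm{MMD}_k^2(P_n,Q)=c_-^2\kappa^2d\,e_n^2\to0$. ∎

### A.8 Proof of Theorem 5.1

Write $A=UR$, with $U^\top U=I$ and $R$ invertible. Put $B=U^\top\Lambda U$ and $C=U^\top\Lambda^{-1}U$, both positive definite. Then $2L-I$ is similar to

$$N=\begin{pmatrix}0&B\\C&0\end{pmatrix}.$$

The Gram matrix of $[\Lambda^{1/2}U,\Lambda^{-1/2}U]$ is $\begin{pmatrix}B&I\\I&C\end{pmatrix}$, and its rank is $\operatorname{rank}[A,\Lambda A]$. Its Schur complement $C-B^{-1}$ is therefore positive semidefinite, of rank $p=\operatorname{rank}[A,\Lambda A]-d$.

The matrix $BC$ is similar to $I+B^{1/2}(C-B^{-1})B^{1/2}$. So it has an eigenbasis $w_1,\dots,w_d$ with eigenvalues $\nu_i^2$, where all $\nu_i\ge1$ and exactly $p$ of them exceed $1$. The vectors $(w_i,\pm Cw_i/\nu_i)$ form an eigenbasis of $N$, with eigenvalues $\pm\nu_i$. This proves the spectral claim with $\lambda_i=(\nu_i-1)/2$.

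If $m=d$ or $\sigma$ is affine, then $p=0$. Conversely, let $m>d$ and suppose that $p=0$ for every regular pair. For each pair, $\Lambda A=AH$ for some matrix $H$, so $H^\top a_j=\Lambda_{jj}a_j$ for all $j$. For $j>d$, write $a_j=\sum_{i\le d}\beta_ia_i$. Every $\beta_i$ is nonzero, because every $d$ rows are independent. Applying $H^\top$ gives $\Lambda_{ii}=\Lambda_{jj}$ for all $i\le d$. Hence $\Lambda$ is scalar.

It follows that $\sigma'(a_1^\top x)/\sigma'(a_2^\top x)$ takes the same value $c$ at all regular points. These points are dense, and $a_1,a_2$ are independent. By continuity, $\sigma'(t)=c\,\sigma'(t')$ for all $t,t'\notin K$. Thus $\sigma'$ is constant outside $K$, and the continuous function $\sigma$ is affine. ∎

### A.9 Proof of Proposition 5.2

We have $\operatorname{tr}M=d=\sum_{i,j}\Pi_{ij}^2$ and $\operatorname{tr}(\Pi M)=\sum_{i,j}\Pi_{ij}^2\,\mathbb E_P[\sigma_i'/\sigma_j']$. Subtracting and symmetrizing in $i,j$ gives the trace identity.

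For the second claim, let $J_x=\operatorname{diag}\operatorname{sign}(Ax)$. Then $D_x=c_+I+c_-J_x$ and $sD_x^{-1}=c_+I-c_-J_x$. Since $\mathbb E_PJ_x=0$,

$$M=\frac1s\Big(c_+^2\,\Pi-c_-^2\,\mathbb E_P[J_x\Pi J_x]\Big),$$

which is symmetric. For $z$ in the range of $\Pi$, we get $z^\top Mz\ge\|z\|^2$, because $c_+^2-c_-^2=s$. For nonzero $z\in\ker\Pi$, we get

$$z^\top Mz=-\frac{c_-^2}{s}\,\mathbb E_P\|\Pi J_xz\|^2<0,$$

because $A^\top J_xz$ is piecewise constant and jumps by $2z_ja_j$ across $a_j^\perp$. These two subspaces have dimensions $d$ and $m-d$, so the Courant–Fischer theorem completes the proof. ∎
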